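# Dispatching Energy Storage to Better Than Half Its Rating under Aumann–Shapley Emission Prices Is CLS-Complete on Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the electricity market of Xie and Chen, energy storage (ES) is cleared on the locational marginal price but is also settled at an Aumann–Shapley emission price. Their bid reproduces a unit's optimal operation strategy if it is built from the emission price that the bids themselves will produce. This paper determines how closely a polynomial-time market can meet that requirement. We consider lossless radial networks in which plants have no minimum output, each bus can supply itself, and ES ratings are at most half of the local load. First, we show that a self-consistent price exists. For lossy units and well-scaled data, a polynomial-time procedure dispatches every unit to within half its power rating of its desired output. Second, we prove that achieving any smaller fixed positive fraction is CLS-complete. This holds for every bid format and on every efficiently constructible sequence of trees with one tree of each size. The same is true of making lost opportunity costs decay as any power of the storage duration. The hard instances have exponentially long durations, and our upper bound shows why they need them. A one-bus example also shows that bidding with the previous period's emission price can lose money at a rate independent of storage capacity.

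**Index Terms**—carbon emission allocation, Aumann–Shapley price, energy storage, real-time bidding, computational complexity

## Nomenclature

*A. Abbreviations*

- CLS: Continuous local search, the class PPAD ∩ PLS
- ES: Energy storage
- KKT: Karush–Kuhn–Tucker
- LMP: Locational marginal price
- SoC: State of charge

*B. Parameters*

- $n$, $K$: Numbers of buses and plants
- $c_k$, $e_k$: Bid and emission cost rate of plant $k$
- $D_i$: Load at bus $i$
- $P_i$, $H_i$: Power rating and duration of ES $i$
- $\eta_i^c$, $\eta_i^d$: Charging and discharging efficiencies of ES $i$
- $\underline\gamma_i$, $\overline\gamma_i$: Price bounds used by ES $i$

*C. Variables*

- $p_i$, $x_i$: ES output and net demand at bus $i$
- $\lambda_i$, $\psi_i$, $\gamma_i$: LMP, emission price, and their sum
- $M_i$, $R_i$: Mismatch and lost opportunity cost of ES $i$

## I. Introduction

Emission prices are meant to steer flexible resources toward clean electricity. Energy storage (ES) is a natural target, because it chooses when to consume and when to supply. Its response also moves the price, so a real-time market must settle the price and the response together.

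Xie and Chen [1] designed a market in which ES pays a locational marginal price (LMP) and an Aumann–Shapley emission price. They derived an operation strategy by Lyapunov optimization [2]. For independent and identically distributed prices, they bounded its revenue gap by a term inversely proportional to storage capacity [1, Thm. 2]. They also gave a bid under which the market executes this strategy exactly [1, Prop. 2]. However, that bid contains the emission price of the period being cleared. They substituted the previous period's price and suggested forecasting as a refinement. This leaves open how good any refinement can be.

Self-consistent cost-sharing prices have a long history. Mirman and Tauman [3] studied the existence of Aumann–Shapley prices compatible with demand. Samet, Tauman, and Zang [4] treated transportation problems and gave an algorithm for evaluating the prices. Potential functions for these prices are also known [5], [6]. In power systems, the same path average serves as a locational emission metric [7], [8]. Jiang et al. [9] formulated an equilibrium in which loads react to system-wide average emissions, and compared it numerically with lagged signals. To our knowledge, none of these works determines the complexity of finding a self-consistent price.

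The relevant complexity class is CLS = PPAD ∩ PLS, whose complete problems are believed to be intractable [10]. Fearnley et al. [11] proved that finding a Karush–Kuhn–Tucker (KKT) point of a box-constrained quadratic program is CLS-complete. Markets with chores were recently shown to be CLS-complete as well [12], [13], and the reduction in [12] starts from the same quadratic problem as ours. However, agents in those markets have preferences over many items. Here each ES trades a single good at a single bus, and the network may be just a path.

This paper makes two contributions for the radial model of Section II-A.

*1) Emission Prices on Trees.* We show that the Aumann–Shapley price on any tree can locally reproduce any symmetric interaction matrix, up to a positive factor. The price averages over all fractions of the actual load, and different fractions can congest different lines. We use each fraction to encode one interaction.

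*2) A Sharp Limit for ES Bidding.* For lossy units and well-scaled data, a mismatch of half the power rating is achievable in polynomial time. Every smaller positive constant is CLS-complete. So is a lost opportunity cost of the order of the gap in [1, Thm. 2]. These are worst-case statements about a single period, and they use units of very long duration.

Section II analyzes the emission price, and Section III gives the upper and lower bounds. Section IV examines the lagged bid, and Section V concludes. The main proofs are in the appendices.

## II. Emission Prices on Radial Networks

### A. Market Model

Periods have unit length, and all data are rational numbers written in binary. We write $x(S)=\sum_{i\in S}x_i$. The following assumptions hold throughout.

- The network is a lossless tree on $N=\{1,\dots,n\}$ with line limits. Its DC power flows are therefore ordinary network flows.
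- Each plant, or bid segment, has zero minimum output and a finite capacity. Plant $k$ has a constant bid $c_k$ and a rate $e_k\ge0$, which is the emission cost per unit of output allocated to the demand side.
- Bus $i$ has a load $D_i$ and one ES of rating $0<P_i\le D_i/2$. The plant capacity at that bus exceeds $D_i+P_i$.

Plants are numbered in lexicographic order of $(c_k,e_k)$. Let $\bar e=\max_k e_k>0$ and $\rho=\max_iD_i/\min_iD_i$.

The net demand $x=D-p$ lies in $X=\prod_i[D_i-P_i,D_i+P_i]$. As in [1], plants are dispatched to minimize bid cost first and emissions second. Let $C(x)$ be the resulting bid cost and $\mathcal E(x)$ the resulting emission cost. An LMP vector is a subgradient $\lambda\in\partial C(x)$. The emission price is

$$\psi(x)=\int_0^1\nabla\mathcal E(yx)\,dy. \tag{1}$$

### B. Properties of the Emission Price

**Proposition 1.** On $X$, the price $\psi$ is computable in polynomial time and satisfies $0\le\psi_i\le\bar e$. It is Lipschitz in the Euclidean norm with constant $L=2nK\bar e/\min_iD_i$. Moreover, $\psi=\nabla\Phi$, where

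$$\Phi(x)=\int_0^1\frac{\mathcal E(yx)}{y}\,dy,$$

and $\Phi$ can be evaluated to polynomially many bits in polynomial time.

Appendix A gives the proof. It combines the known potential [5], [6] with standard facts on parametric flows [14], [15].

### C. Realizable Emission Prices

**Proposition 2.** Take any $n$-bus tree and nonempty connected bus sets $S_1,\dots,S_m$. Give every line the limit $F=1/(12nm)$, and let $\beta_1,\dots,\beta_m\in[-F,F]$. In polynomial time one can construct $2mn$ plants, with bids in $(2,3]$, rates in $\{0,1,2\}$, and total capacity at most $1/2$ per bus, that have the following property. If all other plants have bids above $3$ and rate $1$, then

$$\psi_i(x)=1+\sum_{j:\,i\in S_j}\frac{\beta_j}{x(S_j)},\qquad x\in X\cap[1,1+F/n]^n. \tag{2}$$

Appendix B gives the proof. The sets may overlap arbitrarily, and the coefficients may have either sign. Taking the sets to be all paths of the tree produces any symmetric interaction matrix up to scale, as shown in (D.2).

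## III. Limits of Real-Time Energy Storage Bidding

### A. Bids and Accuracy Measures

We recall the bid of [1], omitting the index $i$. Let $\eta=\eta^c\eta^d$ and assume $0<\underline\gamma<\eta\overline\gamma$. A unit with usable energy $HP$ has Lyapunov parameter

$$V=\frac{\eta^cHP}{\eta\overline\gamma-\underline\gamma}.$$

Its state of charge (SoC) determines a discharging threshold $b$ and a charging threshold $a=\eta b$. In the notation of [1], $b=-q/(V\eta^d)$. Thus $b$ falls by $1/(V\eta^d)$ per unit of stored energy, from $\overline\gamma$ when the unit is empty to $\underline\gamma/\eta$ when it is full. Define

$$g(p)=\begin{cases}ap+(\eta^cp)^2/(2V),&\underline P\le p\le0,\\ bp+(p/\eta^d)^2/(2V),&0\le p\le\overline P,\end{cases} \tag{3}$$

where

$$\underline P=-\min\{P,\;V(a-\underline\gamma)/(\eta^c)^2\},\qquad \overline P=\min\{P,\;V(\eta^d)^2(\overline\gamma-b)\}.$$

The desired output at combined price $\gamma$ is

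$$h(\gamma)=\arg\max_{\underline P\le p\le\overline P}\{\gamma p-g(p)\}.$$

On $[\underline\gamma,\overline\gamma]$ this is the operation strategy of [1]. It is nondecreasing and vanishes on $[a,b]$. The bid of [1] is $g(p)-\hat\psi p$, where $\hat\psi$ estimates the emission price.

An *outcome* is a pair $(p,\lambda)$ with $p\in B=\prod_i[\underline P_i,\overline P_i]$ and $\lambda\in\partial C(D-p)$. This definition places no restriction on bid formats, forecasts, or communication. The realized prices are $\gamma=\lambda+\psi(D-p)$. The *mismatch* and *lost opportunity cost* of ES $i$ are

$$M_i=\frac{|p_i-h_i(\gamma_i)|}{P_i},\qquad R_i=\max_{\underline P_i\le p'\le\overline P_i}\{\gamma_ip'-g_i(p')\}-\big(\gamma_ip_i-g_i(p_i)\big).$$

The conclusion of [1, Prop. 2] is $M_i=0$. The quantity $V_iR_i$ is the error in minimizing the drift-plus-penalty term. For fixed efficiencies, the gap in [1, Thm. 2] is $O(\overline\gamma_iP_i/H_i)$, so this is the natural target for $R_i$.

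An outcome is *$\epsilon$-consistent* if there is an estimate $\hat\psi$ with $\|\hat\psi-\psi(D-p)\|_\infty\le\epsilon$ such that every $p_i$ maximizes $(\lambda_i+\hat\psi_i)p'-g_i(p')$. Such an outcome satisfies

$$M_i\le\frac{\epsilon V_i}{(\eta_i^c)^2P_i},\qquad R_i\le2\epsilon P_i. \tag{4}$$

The first bound holds because $h_i$ is $V_i/(\eta^c_i)^2$-Lipschitz. The second holds because the optimality of $p_i$ gives $R_i\le\epsilon|h_i(\gamma_i)-p_i|$.

### B. Achievable Accuracy

Algorithm 1 is the proximal gradient method [16], written as a sequence of trial clearings. Rounding is toward zero on a grid specified in Appendix C.

> **Algorithm 1: Damped Trial Clearing**
>
> **Input:** Market data and a tolerance $\epsilon>0$.
>
> 1. Clear the market with the ES bids $g_i$. Round the ES outputs to obtain $\hat p$.
> 2. Clear the market with the bids $g_i(p_i)-\psi_i(D-\hat p)p_i+\frac L2(p_i-\hat p_i)^2$ to obtain $(p,\lambda)$.
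> 3. If $\|p-\hat p\|_2\le\epsilon/(2L)$, output $(p,\lambda)$. Otherwise round $p$ to obtain a new $\hat p$ and return to Step 2.

**Theorem 1.** A $0$-consistent outcome exists. Algorithm 1 finds an $\epsilon$-consistent outcome within

$$32n^2K\rho(\bar e/\epsilon)^2+3$$

clearings, each taking polynomial time. With $\epsilon$ given in binary, finding such an outcome is in CLS.

When every $\eta_i<1$, we measure the scaling of the data by

$$\chi=\frac{\rho\,\bar e}{\min_i(1-\eta_i)\underline\gamma_i}.$$

This number does not depend on the storage durations.

**Theorem 2.** If every $\eta_i<1$, an outcome with $M_i\le1/2$ for all $i$ can be found within $128n^2K\chi^2+3$ polynomial-time clearings.

Both theorems are proved in Appendix C.

### C. The Lower Bound

**Theorem 3.** Fix rational efficiencies $\eta^c,\eta^d\in(0,1]$ and rational constants $\alpha\in(0,1/2)$ and $\omega>0$. Each of the following problems is CLS-complete:

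(a) Find an outcome with $M_i\le\alpha$ for all $i$.

(b) Find an outcome with $R_i\le\overline\gamma_iP_iH_i^{-\omega}$ for all $i$.

Hardness holds on any polynomial-time computable sequence of trees whose $n$th member has $n$ buses. The hard instances have equal loads, equal line limits, three emission rates, and ES units that differ only in SoC. All their possible combined prices lie in $[\underline\gamma,\overline\gamma]$. If $\eta<1$, they have $\chi=2/(\eta(1-\eta))$.

Appendix D gives the proof. Combining Theorems 2 and 3 yields the threshold.

**Corollary 1.** Fix efficiencies with $\eta<1$ and a constant $\chi_0\ge2/(\eta(1-\eta))$. Suppose that some problem in CLS has no polynomial-time algorithm. Then the smallest constant mismatch that a polynomial-time algorithm can guarantee on instances with $\chi\le\chi_0$ is exactly $1/2$.

*Remark:* For lossless units the threshold is $1$. Leaving every unit idle gives $M_i\le1$, and Appendix D shows that every fixed $\alpha\in(0,1)$ is CLS-complete. Under the same complexity assumption, no efficient market then has a better constant guarantee than one that ignores storage.

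*Remark:* The hard instances use exponentially large $H$ and some exponentially small plant capacities. The large duration is essential: by Theorem 1 and (4), these instances can be solved in time polynomial in $H$ and the input length. Theorem 3 rules out replacing $H$ by $\log H$. It does not bound the long-run revenue of a unit.

## IV. Case Study

We give an analytical example for the lagged estimate $\hat\psi_t=\psi_{t-1}$ of [1], using the bid before piecewise linearization.

There is one bus with constant load $2$. A clean plant has capacity $1$ and $c=e=0$. A fossil plant has capacity $3$ and $c=e=1$. For $1<x\le3$ we have $\lambda=1$ and $\psi(x)=1-1/x$.

The ES has $P=1$, price bounds $[1,2]$, any $\eta\in[3/4,1)$, and any $H\ge20$. Hence $V=\eta^cH/(2\eta-1)\ge20$. Put $\gamma^-=2-1/(2-\eta)\in(1,6/5]$. Start with $b=5/3$ and previous output $\eta$.

In the first period the estimated combined price is $\gamma^-$. Since $V(a-\gamma^-)\ge20(5/4-6/5)=1$, the unit charges at full power. The realized price is $5/3$, and $b$ falls by $\eta^c/(V\eta^d)$.

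In the second period the estimate is $5/3$. The unit therefore discharges $V(\eta^d)^2\cdot\eta^c/(V\eta^d)=\eta$. This restores the initial state, so the cycle in Table I repeats forever.

**Table I. Cycle under the lagged emission price**

| Period | Estimated price | Output | Realized price | Revenue |
|---|---|---|---|---|
| Odd | $\gamma^-$ | $-1$ | $5/3$ | $-5/3$ |
| Even | $5/3$ | $\eta$ | $\gamma^-$ | $\eta\gamma^-$ |

The unit loses more than $7/30$ per period for every $H\ge20$, whereas idling loses nothing. Its mismatch is $1$ in every odd period. Each cycle also raises fossil generation by $1-\eta$.

## V. Conclusion

We studied the requirement that an ES bid anticipate its own emission price. For the radial model considered, the findings are as follows.

- A self-consistent price exists, and damped trial clearings reach any price tolerance.
- For lossy units and well-scaled data, half the power rating is the best constant mismatch guarantee available in polynomial time, unless CLS is tractable.
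- The lagged price can cause losses that do not shrink as storage capacity grows.

Whether the upper bounds extend to meshed networks remains open.

## Appendix A: Proof of Proposition 1

*a) Merit-order decomposition.* Let $U_k\in\mathbb R^n$ list the capacities of plants $1,\dots,k$ by bus, with $U_0=0$. For $Z\subseteq N$, let $\operatorname{cut}(Z)$ be the total limit of the lines with exactly one end in $Z$. By max-flow min-cut, the largest part of a demand $x$ that these plants can serve is

$$r_k(x)=\min_{Z\subseteq N}\{x(N\setminus Z)+U_k(Z)+\operatorname{cut}(Z)\}. \tag{A.1}$$

Let $0\le x\le U_K$. Add the plants in order, each time augmenting to a maximum flow. A simple augmenting path never reduces a plant's output. In the final flow, plants $1,\dots,k$ therefore produce $r_k(x)$ for every $k$, and no feasible dispatch gives them more.

Summation by parts shows that this dispatch minimizes every linear objective whose coefficients are nondecreasing in $k$. This includes $c_k+\sigma e_k$ for all small $\sigma>0$, so the dispatch is lexicographically optimal. Hence

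$$C=\sum_kc_k(r_k-r_{k-1}),\qquad \mathcal E=\sum_ke_k(r_k-r_{k-1}). \tag{A.2}$$

*b) Nested cuts.* Suppose $w>w'$ in every coordinate. Let $Z$ minimize $\operatorname{cut}(\cdot)+w(\cdot)$, and let $Z'$ minimize $\operatorname{cut}(\cdot)+w'(\cdot)$. Compare $Z$ with $Z\cap Z'$ and $Z'$ with $Z\cup Z'$. Adding the two inequalities and using submodularity of the cut gives $w(Z\setminus Z')\le w'(Z\setminus Z')$. Thus $Z\subseteq Z'$.

For $0<x<U_K$, define

$$t_{ki}(x)=\inf\{y>0:\ i\text{ lies in some minimizer of (A.1) at }yx\}.$$

Apply the inclusion with $w=U_k-yx$. Bus $i$ lies in no minimizer for $0<y<t_{ki}$ and in every minimizer for $y>t_{ki}$. The inclusion also gives, for $\sigma>0$,

$$k'\le k,\quad x'\ge\sigma x\quad\Longrightarrow\quad t_{k'i}(x')\le t_{ki}(x)/\sigma. \tag{A.3}$$

Indeed, if $y>t_{ki}(x)$ and $y'>y/\sigma$, then $U_k-yx>U_{k'}-y'x'$.

*c) The price.* Except at $n$ or fewer values of $y$, the minimizer of (A.1) at $yx$ is unique. At those other values $r_k$ is differentiable, and its $i$th partial derivative is the indicator of $y<t_{ki}(x)$. With $\theta_{ki}=\min\{1,t_{ki}\}$, equations (1) and (A.2) give

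$$\psi_i=\sum_{k=1}^Ke_k(\theta_{ki}-\theta_{k-1,i}). \tag{A.4}$$

We have $\theta_{0i}=0$, and $\theta_{Ki}=1$ because $x<U_K$. By (A.3), $\theta_{ki}$ is nondecreasing in $k$. Thus $\psi_i$ is a convex combination of the rates and lies in $[0,\bar e]$. Parametric maximum flow computes all $t_{ki}(x)$ in polynomial time [15].

*d) Lipschitz bound.* For $x,x'\in X$, put $\Delta=2\|x-x'\|_\infty/\min_iD_i$. Then $x'\ge(1-\Delta)x$. If $\Delta<1$, (A.3) gives

$$\theta_{ki}(x)\ge(1-\Delta)\theta_{ki}(x')\ge\theta_{ki}(x')-\Delta.$$

The outer inequality is trivial if $\Delta\ge1$. By symmetry and summation by parts in (A.4), $|\psi_i(x)-\psi_i(x')|\le K\bar e\Delta$. This gives the constant $L$.

*e) Potential.* The function $\mathcal E$ is Lipschitz and $\mathcal E(0)=0$. The integrand defining $\Phi$ and its difference quotients in $x$ are therefore bounded. Dominated convergence gives $\nabla\Phi=\psi$.

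Finally, $y\mapsto\mathcal E(yx)$ is piecewise linear with at most $nK$ computable breakpoints. Hence $\Phi(x)$ is a rational number plus polynomially many rational multiples of logarithms of rationals. It can be approximated as claimed. ∎

## Appendix B: Proof of Proposition 2

*a) Plants.* We add plants in $2m$ blocks, with one plant per bus in each block. Block $r$ has the common bid $2+r/(2m)$. Block $2j-1$ has rate $1$, and block $2j$ has rate $1+\operatorname{sgn}\beta_j$.

Capacities are specified cumulatively. Fix $j$ and write $S=S_j$. Orient every line not inside $S$ toward $S$. Let $o_i$ be $F$ times the number of oriented lines leaving $i$, minus $F$ times the number entering $i$. Define

$$\ell_i=\begin{cases}4nFj+\mu,&i\in S,\\ 4nFj+2F\operatorname{dist}(i,S),&i\notin S,\end{cases}\qquad U_i=\ell_i+o_i.$$

The cumulative capacity after block $2j-1$ is $U$ with $\mu=0$. After block $2j$ it is $U$ with $\mu=|\beta_j|/|S|\le F$.

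Both $\ell_i$ and $U_i$ lie in $[(4j-1)nF,(4j+2)nF]$. These intervals are disjoint, increase with $j$, and lie in $(0,1/2]$. All plant capacities are therefore nonnegative, with total at most $1/2$ per bus.

*b) Thresholds.* Let $x\in X\cap[1,1+F/n]^n$. We claim that, at the end of either block, the thresholds of Appendix A are

$$t_i=\begin{cases}\ell_i|S|/x(S),&i\in S,\\ \ell_i/x_i,&i\notin S.\end{cases} \tag{B.1}$$

First, generation $U$ can deliver exactly $d_i=t_ix_i$ to each bus. Sending $F$ along every oriented line leaves $\ell_i$ at bus $i$. Inside $S$, the surpluses $\ell_i-d_i$ sum to zero, and each has absolute value at most $F/n$. Since $S$ is connected, they can be routed within the line limits. It follows that $d(Z)\le U(Z)+\operatorname{cut}(Z)$ for all $Z$, and so

$$y\,x(N\setminus Z)+U(Z)+\operatorname{cut}(Z)\ \ge\ \sum_i\min\{yx_i,d_i\}. \tag{B.2}$$

Second, $t_i$ is constant on $S$ and strictly increases along every line leading away from $S$. Indeed, if the nearer end has level $\ell$, its value of $t$ is at most $\ell$. The farther end has a value of at least $(\ell+F)/(1+F/n)>\ell$.

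Consequently, every boundary line of $Z_y=\{i:t_i<y\}$ carries $F$ into $Z_y$. Equality then holds in (B.2) for $Z=Z_y$. Thus $Z_y$ minimizes (A.1) at $yx$ for every $y>0$, which proves (B.1).

*c) The price.* All thresholds in (B.1) are below $1$. Subtract $1$ from both sides of (A.4), using that the weights sum to $1$. Only the even blocks then contribute. The contribution of block $2j$ telescopes to $\operatorname{sgn}\beta_j$ times the change in (B.1). This equals $\beta_j/x(S_j)$ on $S_j$ and zero elsewhere, which gives (2). ∎

## Appendix C: Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

Let $G(p)=C(D-p)+\sum_ig_i(p_i)$ and $W(p)=G(p)+\Phi(D-p)$. The function $G$ is convex, and $C$ is finite on a neighborhood of $X$.

*a) Existence.* Let $p$ minimize $W$ on $B$. Since $\nabla\Phi=\psi$, the first-order condition provides $\lambda\in\partial C(D-p)$ such that each $p_i$ maximizes $(\lambda_i+\psi_i(D-p))p'-g_i(p')$. This outcome is $0$-consistent.

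*b) Correctness.* Step 2 computes

$$T(\hat p)=\arg\min_{p\in B}\Big\{G(p)-\psi(D-\hat p)^\top(p-\hat p)+\tfrac L2\|p-\hat p\|_2^2\Big\}.$$

This is a convex quadratic program, so it can be solved exactly, with multipliers, in polynomial time [17]. Its optimality condition says that $(p,\lambda)$ is a clearing result for the estimate

$$\hat\psi=\psi(D-\hat p)-L(p-\hat p).$$

By Proposition 1, $\|\hat\psi-\psi(D-p)\|_2\le2L\|p-\hat p\|_2$. The output is therefore $\epsilon$-consistent.

*c) Number of clearings.* Add the constant $\Phi(D-\hat p)$ to the objective defining $T$. The resulting function is $L$-strongly convex, majorizes $W$, and equals $W$ at $\hat p$. Hence

$$W(T(\hat p))\le W(\hat p)-\tfrac L2\|T(\hat p)-\hat p\|_2^2.$$

Before rounding, a nonterminal iteration lowers $W$ by more than $\nu=\epsilon^2/(8L)$.

By (3), (A.2), and Proposition 1, $W$ has a Lipschitz constant of polynomial bit length. Choose a grid of polynomial bit length on which rounding changes $W$ by at most $\nu/4$. Rounding toward zero stays in $B$. Each nonterminal iteration then lowers $W$ by at least $3\nu/4$.

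Step 1 minimizes $G$, and $\Phi$ varies by at most $n\bar e\max_iD_i$ on $X$. The initial value of $W$ therefore exceeds its minimum by at most $n\bar e\max_iD_i+\nu/4$. The number of nonterminal iterations is at most

$$2n\bar e\max_iD_i/\nu+1=32n^2K\rho(\bar e/\epsilon)^2+1.$$

The first and last clearings add two.

*d) Membership in CLS.* For PLS, use the grid points as states and one iteration as the neighbor map, with terminal states left fixed. Use an approximation of $W$ with error at most $\nu/8$ as the cost. Every nonterminal step strictly lowers this cost, so every local optimum passes the test in Step 3.

For PPAD, note that $T$ is the composition of $\hat p\mapsto\hat p+\psi(D-\hat p)/L$ with a nonexpansive proximal map. It is thus a polynomial-time computable, $2$-Lipschitz self-map of a box. Finding a point that such a map moves by at most a given binary tolerance is in PPAD [18]. Finally, CLS = PPAD ∩ PLS [10]. ∎

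### B. Proof of Theorem 2

Parts b) and c) above also apply to linear bids. Run Algorithm 1 with $g_i$ replaced by $(a_i+b_i)p_i/2$ on $[\underline P_i/2,\overline P_i/2]$, and with

$$\epsilon=\tfrac12\min_i(1-\eta_i)\underline\gamma_i\le\tfrac12\min_i(b_i-a_i).$$

This takes at most $128n^2K\chi^2+3$ clearings. For each unit there are three cases.

- If $\gamma_i>b_i$, then $\lambda_i+\hat\psi_i>(a_i+b_i)/2$. Hence $p_i=\overline P_i/2$, while $h_i(\gamma_i)\in[0,\overline P_i]$.
- If $\gamma_i<a_i$, then likewise $p_i=\underline P_i/2$, while $h_i(\gamma_i)\in[\underline P_i,0]$.
- Otherwise $h_i(\gamma_i)=0$ and $|p_i|\le P_i/2$.

In every case $M_i\le1/2$. ∎

## Appendix D: Proof of Theorem 3

Membership follows from Theorem 1 and (4), because a suitable $\epsilon$ has polynomial bit length.

For hardness we use the following result of [11]. Given a symmetric rational $n\times n$ matrix $A$, a rational vector $v$, and $\epsilon_0\in(0,1]$ in binary, it is CLS-complete to find $z\in[0,1]^n$ such that, for all $i$,

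$$z_i>0\Rightarrow(Az+v)_i\le\epsilon_0,\qquad z_i<1\Rightarrow(Az+v)_i\ge-\epsilon_0. \tag{D.1}$$

Take any tree with $n$ buses. The emission price will encode $A$, the LMP will encode the box, and the SoCs will encode $v$.

*a) Encoding the matrix.* Let the sets $S$ range over the $m=n(n+1)/2$ paths of the tree, including single buses. There are unique numbers $\pi_S$ with

$$A=\sum_S\pi_S\mathbf 1_S\mathbf 1_S^\top.$$

Indeed, entry $(i,j)$ of the right side sums $\pi_S$ over the paths that contain the path from $i$ to $j$. Ordered by inclusion, this linear system is triangular with unit diagonal.

Let $F=1/(12nm)$. Choose a rational $s\in(0,1]$ of polynomial bit length such that $s\|v\|_\infty\le1$ and every $\beta_S=-s\pi_S|S|^2$ lies in $[-F,F]$. Install the plants of Proposition 2. Set

$$P=\tfrac14,\qquad \delta=\min\Big\{\frac Fn,\ s\epsilon_0,\ \big(\tfrac12-\alpha\big)\frac P2\Big\},\qquad \xi=\frac{s\delta\epsilon_0}{2},$$

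where $\alpha$ is read as $0$ for problem (b).

For $x=\mathbf 1+\delta z$ with $z\in[0,1]^n$, we have

$$\Big|\frac1{x(S)}-\frac1{|S|}+\frac{\delta z(S)}{|S|^2}\Big|\le\delta^2.$$

Since $\sum_S|\beta_S|\le1/12$, equation (2) gives

$$\|\psi(\mathbf 1+\delta z)-\psi(\mathbf 1)-s\delta Az\|_\infty\le\delta^2/12. \tag{D.2}$$

*b) Encoding the box.* Set $D_i=1+P/2$, so that $X=[7/8,11/8]^n$. Color the tree black and white so that adjacent buses differ. Put $\lambda_i^0=6$ at black buses and $\lambda_i^0=11$ at white buses. Let $f_i$ be the net export of bus $i$ when every line carries $F$ from black to white. Then $|f_i|\le1/12$.

Add three plants of rate $1$ at each bus.

- The first bids $\lambda_i^0-2$ and raises the cumulative capacity to $1+f_i$.
- The second bids $\lambda_i^0$ and has capacity $\delta$.
- The third bids $\lambda_i^0+2$ and has capacity $1$.

The assumptions of Section II-A and Proposition 2 now hold.

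Let $C_i$ be the convex cost of generation at bus $i$. For $x$ in a neighborhood of $X$, the output $x_i+f_i$ lies strictly between $1/2$ and the local capacity. Its marginal cost is therefore at most $8$ at black buses and at least $9$ at white buses. The saturated black-to-white flow is thus optimal, and $C(x)=\sum_iC_i(x_i+f_i)$. Every LMP vector consequently satisfies

$$\lambda_i-\lambda_i^0\in\begin{cases}\{-2\},&x_i<1,\\ [-2,0],&x_i=1,\\ \{0\},&1<x_i<1+\delta,\\ [0,2],&x_i=1+\delta,\\ \{2\},&x_i>1+\delta.\end{cases} \tag{D.3}$$

*c) Storage units.* Give every unit the rating $P$ and the price bounds $\underline\gamma=\eta$ and $\overline\gamma=15$. Since $0\le\psi_i\le2$ throughout $X$, all combined prices lie in $[4,15]$. If $\eta<1$, then $\chi=2/(\eta(1-\eta))$.

Choose a common duration $H$ of polynomial bit length such that

$$\zeta:=\frac{P}{V(\eta^d)^2}=\frac{14}{H\eta^d}\le\frac\xi2,\qquad 15H^{-\omega}<\frac\xi4.$$

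Choose the SoCs so that

$$b_i=\lambda_i^0+\psi_i(\mathbf 1)-s\delta v_i. \tag{D.4}$$

Then $|b_i-\lambda_i^0-1|\le1/6$. In particular, $b_i$ lies in the admissible range $[1,15]$, and $\overline P_i=P$. Also, $h_i(\gamma)\le0$ for $\gamma\le b_i$, and $h_i(\gamma)=P$ for $\gamma\ge b_i+\zeta$.

*d) Consequence of either accuracy requirement.* We claim that every solution of (a) or (b) satisfies

$$\gamma_i<b_i-\xi\ \Rightarrow\ x_i>1+\delta,\qquad \gamma_i>b_i+\xi\ \Rightarrow\ x_i<1. \tag{D.5}$$

The two conclusions are equivalent to $p_i<P/2-\delta$ and $p_i>P/2$, respectively.

For (a), the first hypothesis gives $h_i(\gamma_i)\le0$, so $p_i\le\alpha P<P/2-\delta$. The second gives $h_i(\gamma_i)=P$, so $p_i\ge(1-\alpha)P>P/2$.

For (b), the choice of $H$ gives $R_i<\xi P/4$. Suppose that $\gamma_i<b_i-\xi$ and $p_i\ge P/2-\delta\ge P/4$. Comparison with output $0$ gives

$$R_i\ge(b_i-\gamma_i)p_i>\xi P/4,$$

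a contradiction. Suppose instead that $\gamma_i>b_i+\xi$ and $p_i\le P/2$. The slope of $g_i$ is at most $b_i+\zeta$, so comparison with output $P$ gives

$$R_i\ge(\xi-\zeta)P/2\ge\xi P/4,$$

again a contradiction. This proves (D.5).

*e) Decoding.* If $x_i<1$, then (D.3) and $\psi_i\le2$ give $\gamma_i\le\lambda_i^0\le b_i-5/6$. Since $\xi\le1/24$, this contradicts (D.5). If $x_i>1+\delta$, then $\gamma_i\ge\lambda_i^0+2\ge b_i+5/6$, which also contradicts (D.5).

Hence $x=\mathbf 1+\delta z$ for some $z\in[0,1]^n$. Now (D.5) forces $|\gamma_i-b_i|\le\xi$. Combining this with (D.2) and (D.4) gives

$$\big|\lambda_i-\lambda_i^0+s\delta(Az+v)_i\big|\le\xi+\delta^2/12\le s\delta\epsilon_0.$$

By (D.3), $z_i>0$ implies $\lambda_i\ge\lambda_i^0$, and $z_i<1$ implies $\lambda_i\le\lambda_i^0$. Therefore $z$ satisfies (D.1). The construction and decoding take polynomial time, which proves Theorem 3.

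*f) Lossless units.* Let $\eta=1$ and $\alpha\in(0,1)$. Use $D_i=1$, and replace the last term in the definition of $\delta$ by $(1-\alpha)P/2$. Part b) remains valid on $X=[3/4,5/4]^n$.

Now $\gamma_i<b_i-\xi$ gives $h_i(\gamma_i)=-P$, so $p_i\le-(1-\alpha)P<-\delta$. Likewise, $\gamma_i>b_i+\xi$ gives $h_i(\gamma_i)=P$, so $p_i>0$. These are the implications (D.5), and part e) applies unchanged. ∎
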